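# Exact Fully Distributed Resilient State Estimation based on a Single Distributed Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a fully distributed observer for continuous-time linear systems in which a fixed, unknown set of at most $q$ sensor banks is attacked. It requires only $2q$-redundant detectability and a strongly connected graph, whose weights are chosen balanced. Without noise, all estimates converge exponentially from every initial condition, and under $2q$-redundant observability the rate can be assigned. Noise with a known bound causes a proportional error. For a plant of order $n$, each agent has at most $2n+2$ states, transmits $n+1$ of them, and uses no output matrix but its own. This removes the common-basis assumption, the compact set of initial conditions, and the residual error from the main theorem of Lee, Kim, and Shim, by adding one networked scalar. For non-Hurwitz plants, we show that continuous observers of their structure, with fading-memory local filters and at most periodic time dependence, cannot converge exactly without such an addition. One agent must know $q$. The gains are tuned from network-wide bounds and are exponential in the number of unstable or slow modes.

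**Index Terms:** analytical redundancy, attack resilience, cyber-physical systems, distributed observers, strong coupling

## I. Introduction

A network that monitors a physical process should keep estimating its state when some sensors have been taken over. Consider the plant

$$\dot x=Ax+Bu+d,\qquad y_i=C_ix+v_i+a_i,\quad i\in\mathcal N:=\{1,\dots,N\},\tag{1}$$

where $x\in\mathbb R^n$ is the state, $u$ is a known input, $y_i$ is the output of the $i$-th sensor bank, and $a_i$ is an attack. The noises satisfy $\|d(t)\|\le\eta$ and $\|v_i(t)\|\le\eta$ for a known $\eta\ge0$. All signals are locally integrable. The attack may be unbounded and may be designed with full knowledge of the plant and the observer, but it does not alter computation or communication. Its extent is limited by an integer $q$ with $1\le q<N/2$.

**Assumption 1.** There are at least $N-q$ indices $i$ with $a_i\equiv0$. These banks are called attack-free. □

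Some redundancy is indispensable against such attacks [2], [3]. We express it in terms of a desired convergence rate $\lambda>0$.

**Assumption 2.** For any $N-2q$ banks with stacked output matrix $C'$, the pair $(C',A)$ has no unobservable eigenvalue with real part at least $-\lambda$. □

Under *$2q$-redundant observability*, this holds for every $\lambda$. It holds for some $\lambda$ exactly when all these pairs are detectable, which is *$2q$-redundant detectability*.

Agent $i$ measures $y_i$, hears from a set $\mathcal N_i$ of neighbors, and must recover $x$. For $\eta=0$, Lee, Kim, and Shim [1] studied observers of the form

$$\dot z_i=f_i^z(z_i,u,y_i),\qquad \dot{\hat x}_i=f_i^x(\hat x_i,z_i,u,\{\hat x_j\}_{j\in\mathcal N_i}),\quad \hat x_i\in\mathbb R^n.\tag{2}$$

Their design takes a distributed median in each coordinate, so no agent has to collect the data or the models of the others. Their main result [1, Theorem 2] assumes $2q$-redundant observability, an undirected connected graph, and one basis of $\mathbb R^n$ whose subsets span the unobservable subspaces of all banks. Given a compact set of initial conditions and a positive tolerance, it provides gains that meet the tolerance asymptotically. For Lyapunov stable plants, the compact set is not needed, but the residual error remains. The common basis can fail to exist when $A$ has repeated modes, which is where the centralized problem becomes NP-hard [4].

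Other distributed schemes impose conditions on the graph beyond connectivity [5], [6]. The filter of [7] allows the attacked set to vary, but it needs a bound on the initial error and a condition on the output matrices that is stronger than redundant observability. The closest result is due to Mao and Tabuada [8]. For sufficiently fast sampled plants on undirected graphs, they obtain exact convergence under $2q$-redundant detectability, with no common basis. However, every agent knows all output matrices, tracks a linear compression of all measurements, and solves a centralized secure reconstruction problem. The size of this compression can equal the number of sensors (Section IV).

In this note, we obtain exact convergence under the necessary conditions while retaining the locality of (2). The main result, Theorem 2, gives

$$\|\hat x_i(t)-x(t)\|\le c_Ke^{-\lambda t}+c\,\eta$$

under Assumptions 1 and 2, on any strongly connected graph with balanced weights. One choice of gains serves all initial conditions, and only $c_K$ depends on them. The dimension of an agent is at most $2n+2$, whatever $N$ and $q$ are. To our knowledge, no earlier observer combines these properties. Theorem 3 extends the design to every directed graph on which the noise-free problem is solvable. Theorem 4 shows that, within a class of continuous observers, the scalar added to (2) cannot be dropped. Unlike [1], the design uses the number $q$, and its gains can be very large (Remark 3).

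The idea is that the agents vote on the size of the error instead of its direction. The estimates move along a closed curve of adjustable radius. The radius grows slowly while at least $q+1$ agents object to the estimate, and it shrinks quickly otherwise. An adversary can therefore act only through the radius. We borrow zooming from quantized control [9], probing with a varying amplitude from extremum seeking [10], and strong coupling from [1], [11].

*Notation:* We write $\|\cdot\|$ for the Euclidean or induced norm, $[s]_+:=\max\{s,0\}$, and $1_N$ for the vector of ones. The edge weights satisfy $\alpha_{ij}>0$ for $j\in\mathcal N_i$ and are zero otherwise. The Laplacian $\mathcal L=[l_{ij}]$ is defined by $(\mathcal Ls)_i=\sum_j\alpha_{ij}(s_i-s_j)$, and $\lambda_2$ is the second smallest eigenvalue of $(\mathcal L+\mathcal L^T)/2$. The subscript "avg" denotes the average over $\mathcal N$. Differential inequalities hold almost everywhere.

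## II. Distributed Vote Solver

Suppose that agent $i$ holds a vote $b_i(t)\in[0,1]$, where $1$ means an objection. We want a common scalar that reacts to whether the objections number more than $q$. Choose shares $\theta_i\ge0$ with $\sum_i\theta_i=q+1$, for instance $\theta_1=q+1$ and $\theta_i=0$ otherwise. With positive gains $\mu$, $\kappa$, and $\gamma$, let

$$\dot s_i=\mu-\Big[\kappa(\theta_i-b_i)+\gamma\sum_{j\in\mathcal N_i}\alpha_{ij}(s_i-s_j)\Big]_+ .\tag{3}$$

**Assumption 3.** The graph is strongly connected and its weights are balanced, i.e., $1_N^T\mathcal L=0$. □

A connected undirected graph with unit weights qualifies. Any strongly connected graph becomes balanced when $\alpha_{ij}$ is multiplied by the $i$-th entry of a positive left null vector of $\mathcal L$. Assumption 3 implies $\lambda_2>0$.

**Theorem 1.** Let Assumption 3 hold. There is a constant $c_{\mathcal L}$, depending only on $\mathcal L$, with the following property. Put $\epsilon:=c_{\mathcal L}\kappa/\gamma$ and $m(t):=\mu-\dot s_{\rm avg}(t)$. For each compact set of initial conditions there is $T_0$ such that, for all continuous votes and all $t\ge T_0$:

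- (a) $|s_i(t)-s_{\rm avg}(t)|\le\epsilon$ for all $i$, and $0\le m(t)\le c_{\mathcal L}\kappa$;
- (b) $m(t)\ge\kappa/N$ whenever $\sum_ib_i(t)\le q$;
- (c) $\int_Jm\le\epsilon$ for every interval $J\subset[T_0,\infty)$ on which the same $q+1$ agents have $b_i\equiv1$. □

**Remark 1.** For constant votes and large $\gamma$, one expects the common velocity $\mu-(\kappa/N)[q+1-\sum_ib_i]_+$. This is a nonlinear function of the sum of the votes, because the coupling sits inside the nonlinearity, as it does in funnel coupling [12]. Theorem 1 also covers votes that vary faster than the coupling, which an adversary can produce. □

*Proof:* See Appendix A. ∎

## III. Distributed Resilient State Estimation

### A. Applicable Class of Systems

Every plant satisfying Assumption 2 is admissible. Let $\mathcal X$ be the real spectral subspace of $A$ for the eigenvalues with real part at least $-\lambda$. Let $\Pi$ be its spectral projection, and let $w_1,\dots,w_\nu$ be an orthonormal basis of $\mathcal X$. We assume $\nu\ge1$, since otherwise a copy of the plant is already an observer.

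Let $\mathcal U_i$ be the unobservable subspace of $(C_i,A)$, and let the rows of $W_i$ be an orthonormal basis of $\mathcal U_i^\perp$. With $A_i:=W_iAW_i^T$ and $\bar C_i:=C_iW_i^T$, the pair $(\bar C_i,A_i)$ is observable, and

$$W_iA=A_iW_i,\qquad C_i=\bar C_iW_i,\qquad W_i\Pi W_i^TW_i=W_i\Pi .\tag{4}$$

The last identity holds because $\Pi$ is a polynomial in $A$ and thus leaves $\mathcal U_i$ invariant. The following lemma takes the place of the common basis.

**Lemma 1.** Under Assumption 2, there is $r\ge1$ such that each $\xi\in\mathcal X$ satisfies $\|W_i\xi\|\ge\|\xi\|/r$ for at least $2q+1$ indices $i$. □

*Proof:* The $(2q+1)$-th largest of the numbers $\|W_i\xi\|$ is continuous and positively homogeneous in $\xi$. If it vanished at a unit vector of $\mathcal X$, the intersection of $\mathcal X$ with $N-2q$ of the $\mathcal U_i$ would be a nonzero invariant subspace. This contradicts Assumption 2. Hence it has a positive minimum on the unit sphere of $\mathcal X$. ∎

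### B. Proposed Distributed Resilient State Observer

Each agent first runs a partial observer, together with a norm estimator in the sense of [13]:

$$\begin{aligned}\dot z_i&=A_iz_i+W_iBu+L_i(y_i-\bar C_iz_i),\\ \dot\phi_i&=-2\lambda\phi_i+k_i\big(\|y_i-\bar C_iz_i\|+\eta\big),\qquad\phi_i(0)\ge0.\end{aligned}\tag{5}$$

Here $L_i$ makes $A_i-L_i\bar C_i+\lambda I$ Hurwitz.

**Lemma 2.** There is $k_i$, depending only on $A$, $C_i$, $L_i$, and $\lambda$, such that $\phi_i(t)\ge16\|\Pi\|\eta$ for $t\ge1$. If bank $i$ is attack-free, then also

$$\|\Pi\|\,\|z_i(t)-W_ix(t)\|\le\phi_i(t)\le c_K'e^{-\lambda t}+c'\eta,\qquad t\ge1,$$

where $c'$ is a constant and $c_K'$ depends on a compact set $K$ containing the initial condition. □

Next, the agent compares its residual $\delta_i$ with the radius $e^{s_i}$ and votes:

$$\delta_i:=\|W_i\Pi(W_i^Tz_i-\hat x_i)\|+\phi_i,\qquad b_i:=\min\{1,[e^{-s_i}\delta_i-1]_+\}.\tag{6}$$

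Thus $b_i=0$ if $\delta_i\le e^{s_i}$, and $b_i=1$ if $\delta_i\ge2e^{s_i}$. The vote drives (3), and the estimate obeys

$$\dot{\hat x}_i=A\hat x_i+Bu+\theta_ie^{s_i}g(t)+\gamma\sum_{j\in\mathcal N_i}\alpha_{ij}(\hat x_j-\hat x_i).\tag{7}$$

Only $(\hat x_i,s_i)\in\mathbb R^{n+1}$ is transmitted.

To define the probing signal $g$, take any $\bar N\ge N$ and any $r$ as in Lemma 1, and set

$$\mu:=\max\{2\|A\|,\lambda,1\},\quad R:=400r,\quad\omega:=14R\mu,\quad M:=\lceil16\pi\sqrt\nu\,\bar NR\rceil,$$

$$p(t):=\bar NR\sum_{l=1}^\nu\cos(2\pi M^{l-1}\omega t)\,w_l,\qquad g:=\dot p-(A-\mu I)p.$$

Both $p$ and $g$ take values in $\mathcal X$ and have period $1/\omega$. Note that $\theta_{\rm avg}=(q+1)/N\in[1/\bar N,1]$.

**Lemma 3.** Let $\zeta\in\mathcal X$ with $\|\zeta\|\le R$. In every interval of length $1/\omega$, the inequality $\|\theta_{\rm avg}\,p(t)+\zeta\|\le1/8$ holds for a total time of at least $M^{-\nu}/\omega$. □

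Lemmas 2 and 3 are proved in Appendix B. We now state the main result.

**Theorem 2.** Let Assumptions 1, 2, and 3 hold. For each $\kappa\ge4\bar N\mu M^\nu$ there is $\gamma^*$, independent of $\eta$ and of the initial condition, such that the following holds for each $\gamma\ge\gamma^*$. Every solution of (1), (3), and (5)–(7) exists for all $t\ge0$ and satisfies

$$\|\hat x_i(t)-x(t)\|\le c_Ke^{-\lambda t}+c\,\eta,\qquad t\ge0,\quad i\in\mathcal N.$$

The constant $c_K$ depends on $\eta$ and on a compact set $K$ containing the initial condition, while $c$ depends on neither. Both are independent of the attack, the input, and the noise signals. □

*Proof:* Let $P:=\max_t\|p(t)\|$, $G:=\max_t\|g(t)\|$, $\Lambda:=3\mu+c_{\mathcal L}\kappa+G$, and $h:=1/(2r\Lambda)$. Define

$$\gamma^*:=\max\Big\{\frac{32r\Lambda(1+P)\,c_{\mathcal L}\kappa}{\mu},\ \frac{33\bar N\Lambda}{\lambda_2}\Big\}.$$

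For $\gamma\ge\gamma^*$, the number $\epsilon$ of Theorem 1 satisfies

$$\epsilon\le\ln2,\qquad2\epsilon G\le\frac\mu4,\qquad\frac{4\epsilon}h\le\frac\mu{4(1+P)}.\tag{8}$$

The errors $\bar x_i:=\hat x_i-x$ obey

$$\dot{\bar x}_i=A\bar x_i-d+\theta_ie^{s_i}g-\gamma\sum_jl_{ij}\bar x_j.\tag{9}$$

The vector field is locally Lipschitz in the state, and (5) has global solutions. Since $b_i\in[0,1]$, the right-hand side of (3) grows at most linearly in $s$, and (9) is linear once $s$ is given. Hence the solution is unique and global, and the votes are continuous in time. Moreover, on each bounded time interval, $s_i$ and $\bar x_i$ are bounded uniformly over $K$ and over all external signals. The times $T_1$ and $T_2$ below inherit this uniformity.

*Step 1: Normalization.* Put $\rho:=e^{s_{\rm avg}}$, so that $\dot\rho=(\mu-m)\rho$. We show that, after some time $T_1\ge\max\{T_0,1\}$,

$$\rho/2\le e^{s_i}\le2\rho,\qquad\|\Pi(\bar x_i-\bar x_{\rm avg})\|\le\rho/8,\qquad\rho\ge2\|\Pi\|\eta.\tag{10}$$

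The first property follows from Theorem 1(a) and (8).

For the second, let $\tilde x$ stack the vectors $\Pi(\bar x_i-\bar x_{\rm avg})$. Equation (9) and Assumption 3 give $\frac d{dt}\|\tilde x\|\le(\|A\|-\gamma\lambda_2)\|\tilde x\|+2NG\rho$. Therefore $E:=\|\tilde x\|/\rho$ satisfies

$$\dot E\le(c_{\mathcal L}\kappa-\gamma\lambda_2)E+2NG\le-32\bar N\Lambda E+2\bar N\Lambda,$$

and $E\le1/8$ after a finite time.

For the third, let $\eta>0$. While $\rho\le4\|\Pi\|\eta$, Lemma 2 gives $\delta_i\ge4\rho\ge2e^{s_i}$, so all agents object. By Theorem 1(c), $s_{\rm avg}$ increases by at least $\mu\tau-\epsilon$ over any such interval of length $\tau$. Hence $\rho$ is at least $4\|\Pi\|\eta$ at some finite time, and it never afterwards falls below half this value.

From now on, $t\ge T_1$. Define

$$\xi:=\Pi\bar x_{\rm avg}/\rho,\qquad\zeta:=\xi-\theta_{\rm avg}\,p.$$

For an attack-free bank, (4) and Lemma 2 give $\|W_i\Pi\bar x_i\|\le\delta_i\le\|W_i\Pi\bar x_i\|+2\phi_i$. Together with (10), this yields, for such banks,

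$$\|W_i\xi\|\ge5\ \Longrightarrow\ b_i=1,\tag{11}$$

$$\|\xi\|\le1/4\ \text{ and }\ \phi_i\le\rho/16\ \Longrightarrow\ b_i=0.\tag{12}$$

Averaging (9) and using $1_N^T\mathcal L=0$, we get

$$\dot\xi=(A-\mu I)\xi+m\xi+\theta_{\rm avg}\,g+\Delta,\qquad\dot\zeta=(A-\mu I)\zeta+m\xi+\Delta,$$

where $\Delta:=\frac1N\sum_i\theta_i(e^{s_i-s_{\rm avg}}-1)g-\Pi d/\rho$. By (8) and (10), $\|\Delta\|\le2\epsilon G+1/2\le3\mu/4$. With $F:=m\|\xi\|+\|\Delta\|$, it follows that

$$\|\dot\xi\|\le\Lambda\max\{1,\|\xi\|\},\qquad\frac d{dt}\|\zeta\|\le-\frac\mu2\|\zeta\|+F,\qquad\|\dot\zeta\|\le\frac{3\mu}2\|\zeta\|+F.\tag{13}$$

*Step 2: The adversary cannot shrink the radius while $\xi$ is large.*

*Claim:* Let $J$ be a closed interval with length in $[h/2,h]$, and suppose that $X:=\max_J\|\xi\|>10r$. Then $\|\xi\|\ge X/2$ on $J$, and

$$\int_JF\le\int_J\Big(\frac\mu4\|\zeta\|+\mu\Big).\tag{14}$$

*Proof of Claim:* Let the maximum be attained at $t^*$. By (13), $\|\xi(t)-\xi(t^*)\|\le\Lambda hX=X/(2r)$ on $J$, which gives the first statement. By Lemma 1 and Assumption 1, there are $q+1$ attack-free banks with $\|W_i\xi(t^*)\|\ge X/r$. Each of them has $\|W_i\xi\|\ge X/(2r)>5$ throughout $J$, and so it objects throughout $J$ by (11). Theorem 1(c) and (8) now give

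$$\int_Jm\|\xi\|\le\epsilon X\le\frac{4\epsilon}h\int_J\|\xi\|\le\frac\mu4\int_J(\|\zeta\|+1).$$

Adding the bound on $\Delta$ proves the Claim.

If instead $X\le10r$, then $F\le10rm+\mu$ on $J$. Any interval $I$ of length at least $h$ splits into pieces with lengths in $[h/2,h]$. Therefore

$$\int_IF\le\int_I\Big(\frac\mu4\|\zeta\|+\mu+10rm\Big).\tag{15}$$

*Step 3: $\zeta$ is ultimately bounded.* Let $Z_0:=3P+20r$, $Z:=3Z_0$, and $J=[t,t+h]$.

If $\|\zeta(t)\|\ge Z_0$, then $\|\xi(t)\|\ge2P+20r$. The Claim gives $\|\xi\|\ge P+10r$ on $J$, and hence $\|\zeta\|\ge10$ on $J$. By (13) and (14), $\|\zeta(t+h)\|\le\|\zeta(t)\|-\mu h$.

If $\|\zeta(t)\|\le Z_0$, the Claim gives $\max_J\|\xi\|\le2(Z_0+P)$. Hence $\|\zeta(t+h)\|\le2Z_0+3P\le Z$.

Iterating from each starting time in $[T_1,T_1+h]$, we find $T_2$ such that $\|\zeta(t)\|\le Z$ for all $t\ge T_2$.

*Step 4: The adversary cannot prevent the radius from shrinking.* Fix $T\ge\max\{h,Z/\mu\}$ such that $\omega T$ is an integer. Let $\Phi(t):=16(c_K'e^{-\lambda t}+c'\eta)$, with the constants of Lemma 2 maximized over $i$. Consider $I=[t,t+T]$ with $t\ge T_2$, and suppose that $\rho\ge\Phi$ on $I$. We show that

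$$\int_Im\ge2\mu T.\tag{16}$$

Assume the contrary. The second inequality of (13) and (15) give

$$\frac\mu4\int_I\|\zeta\|\le Z+\mu T+20r\mu T\le22r\mu T.$$

Combining this with the third inequality of (13) and (15), we obtain

$$\int_I\|\zeta\|\le88rT,\qquad\int_I\|\dot\zeta\|\le175r\mu T.$$

Divide $I$ into $\omega T$ periods of $p$. Since $R=400r$, at most a quarter of them have $\|\zeta\|>R$ throughout. Since $\omega=5600r\mu$, at most $1400r\mu T=\omega T/4$ of them have $\int\|\dot\zeta\|>1/8$. Thus at least $\omega T/2$ periods contain a time $t'$ such that $\|\zeta(t')\|\le R$ and $\|\zeta-\zeta(t')\|\le1/8$ over the whole period.

In each of these periods, Lemma 3 applied to $\zeta(t')$ shows that $\|\xi\|\le1/4$ for a total time of at least $M^{-\nu}/\omega$. At those times, all attack-free banks have $b_i=0$ by (12). Then $\sum_ib_i\le q$, and $m\ge\kappa/N$ by Theorem 1(b). Consequently,

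$$\int_Im\ge\frac{\omega T}2\cdot\frac{M^{-\nu}}\omega\cdot\frac\kappa N\ge2\mu T,$$

which is a contradiction. This proves (16).

*Step 5: Conclusion.* Let $t\ge T_2$. If $\rho\ge\Phi$ on $[t,t+T]$, then (16) gives $\rho(t+T)\le e^{-\mu T}\rho(t)$. Otherwise $\rho<\Phi(t)$ somewhere in this interval, and $\dot\rho\le\mu\rho$ gives $\rho(t+T)\le e^{\mu T}\Phi(t)$. In both cases,

$$\rho(t+T)\le\max\big\{e^{-\lambda T}\rho(t),\ e^{(\mu+\lambda)T}\Phi(t+T)\big\}.$$

Choose $c_K''$ so that $\rho(t)\le c_K''e^{-\lambda t}$ on $[T_2,T_2+T]$. By induction,

$$\rho(t)\le c_K''e^{-\lambda t}+e^{(\mu+\lambda)T}\Phi(t),\qquad t\ge T_2.$$

By (10) and Step 3, $\|\Pi\bar x_i\|\le(Z+P+1)\rho$. Since $Z$, $P$, and $T$ do not depend on $K$ or $\eta$, the vector $\Pi\bar x_i$ obeys a bound of the asserted form.

Finally, $(I-\Pi)g=0$. The vectors $(I-\Pi)\bar x_i$ therefore satisfy a linear equation driven only by $d$, with transition matrix $e^{-\gamma\mathcal Lt}\otimes e^{At}(I-\Pi)$. The first factor is a stochastic matrix, and the second decays faster than $e^{-\lambda t}$. So these vectors obey a bound of the same form. Enlarging $c_K$ to cover $[0,T_2]$ completes the proof. ∎

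**Remark 2.** With $\theta_1=q+1$, only agent 1 needs $q$ and $g$, so no common clock is required. Its sensor may be among those attacked. Other agents may join or leave without reinitialization, and Theorem 2 applies after the last change provided that its hypotheses still hold. The output matrices of the others enter the design only through an upper bound on $r$.

The constant $c_K$ depends on $s_i(0)$, because a very small radius needs time to grow. A positive $\eta$ keeps the radius away from zero by (10), and it may be used for this purpose even without noise. □

**Remark 3.** The gains are exponential in $\nu$, and our constants are far too conservative for tuning. The theorem does not circumvent the hardness result of [4]: the search effort appears in the gains instead of the memory.

The exponent can be reduced by splitting $\mathcal X$ into real spectral subspaces and using one vote, one scalar $s_i$, and one probing signal for each. Each spectral projection annihilates the other probing signals, so the proof applies to each subspace separately. Then $\nu$ is replaced by the largest of their dimensions, which is at most two for simple eigenvalues. □

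### C. General Directed Graphs

A *source component* is a strongly connected component that no edge enters. We run the observer of Section III-B in each source component, with balanced weights. All other agents run (7) with $\theta_i=0$ and need no further state.

**Theorem 3.** Let $\eta=0$, let $A$ be non-Hurwitz, and let the graph be any fixed directed graph. The following are equivalent.

- (i) Some deterministic scheme that communicates only along the edges achieves $\hat x_i-x\to0$ for all $i$, all $x(0)$, and all attacks satisfying Assumption 1. It may use unlimited memory and all output matrices.
- (ii) Each source component has more than $2q$ banks, and the plant remains detectable from them after any $2q$ are deleted.
- (iii) With suitable gains, the observer just described converges exponentially for all such attacks and all initial conditions. □

*Proof:* Clearly (iii) implies (i).

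That (i) implies (ii) is the usual indistinguishability argument [2]. Suppose that (ii) fails for a source component $\mathcal S$. Then there are disjoint sets $\mathcal S_1,\mathcal S_2\subset\mathcal S$ of size at most $q$ and a free motion $x^\circ(t)\not\to0$ such that $C_ix^\circ\equiv0$ on the rest of $\mathcal S$. Let $u\equiv0$. In one scenario, take $x=x^\circ$ and $a_i=-C_ix^\circ$ on $\mathcal S_1$. In another, take $x\equiv0$ and $a_i=C_ix^\circ$ on $\mathcal S_2$. The agents of $\mathcal S$ receive identical data in both, so (i) fails.

Now assume (ii), and choose $\lambda>0$ so that $A$ has no eigenvalue with real part in $[-\lambda,0)$. Theorem 2 applies in each source component. Let $\mathcal L_0$ be the principal submatrix of $\mathcal L$ for the remaining agents. Each of them is reachable from a source component, so the eigenvalues of $\mathcal L_0$ have positive real parts. Their errors obey a linear system with matrix $I\otimes A-\gamma\mathcal L_0\otimes I$, driven by the errors in the source components. This matrix is Hurwitz for large $\gamma$, which gives (iii). ∎

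### D. Necessity of the Additional State

We return to (2), allow $f_i^x$ to depend on time, and impose two conditions.

- (H1) The function $f_i^z$ is locally Lipschitz. If $u\equiv0$ and $y_i$ is bounded and eventually zero, then $z_i(t)$ exists for all $t\ge0$ and tends to zero.
- (H2) The function $f_i^x$ is continuous, and it is periodic in time or independent of time.

The dimension of $z_i$ is arbitrary. For $\eta=0$, our observer has this structure and meets both conditions, except that its networked state is $(\hat x_i,s_i)$ instead of $\hat x_i$.

**Theorem 4.** Let $\eta=0$ and let $A$ be non-Hurwitz. On any graph, no observer (2) satisfying (H1) and (H2) has the following property: for every $x(0)$ and every bounded attack on at most one bank, all solutions starting from $z_i(0)=0$ and $\hat x_i(0)=0$ are global and satisfy $\hat x_i-x\to0$ for all $i$. □

*Proof:* Suppose that such an observer exists, and let $u\equiv0$. Take a free motion $x^\circ(t)\not\to0$, and let $z_i^\circ$ be the response to $y_i=C_ix^\circ$ from $z_i(0)=0$.

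Fix $i$ and $\tau>0$. Keep the plant at $x\equiv0$ and attack only bank $i$. The attack replays the segment $C_ix^\circ|_{[0,\tau]}$ from times $t_1<t_2<\cdots$ and is zero in between. By (H1), we can choose the $t_k$ as multiples of the period of $f_i^x$, so far apart that $\|z_i(t_k)\|\le1/k$. Then $z_i(t_k+\cdot)\to z_i^\circ$ uniformly on $[0,\tau]$. All estimates tend to zero by hypothesis, so (H2) gives

$$0=\lim_{k\to\infty}\big(\hat x_i(t_k+\tau)-\hat x_i(t_k)\big)=\int_0^\tau f_i^x\big(t,0,z_i^\circ(t),0,\{0\}\big)\,dt.$$

Since $i$ and $\tau$ are arbitrary, the integrand vanishes identically for every $i$. Hence $\hat x_1\equiv\cdots\equiv\hat x_N\equiv0$ is a solution in the attack-free scenario with $x=x^\circ$. This solution does not converge to the state, a contradiction. ∎

Continuity matters here. Theorem 4 does not cover discontinuous designs, such as that of [1] or the sliding-mode median solver of [14].

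## IV. Example

Let $A=I_2$, $N=2q+2$, and $C_i=[\cos(\pi i/N)\ \ \sin(\pi i/N)]$. Any two rows are independent, so the plant is $2q$-redundant observable. The subspaces $\mathcal U_i$ are at least four distinct lines in the plane. Hence no common basis exists, and [1] does not apply.

No linear compression $Dy$ of the stacked output, as used in [8], can help either. Suppose that $D$ has rank at most $2q+1$. Then at most $2q$ of its columns span a subspace of codimension at most one in its range. With $C$ the stacked output matrix, some $x_0\ne0$ has $DCx_0$ in this subspace. Splitting these columns between two attacks makes $e^tx_0$ indistinguishable from the zero motion. Each agent of such a scheme must therefore track $2q+2$ independent combinations of the outputs.

In contrast, at most one line $\mathcal U_i$ makes an angle smaller than $\pi/(2N)$ with a given vector. Since $\sin(\pi/(2N))\ge1/N$, Lemma 1 holds with $r=N$. For every $q$ and every strongly connected graph, Theorem 2 gives an observer with five states per agent, three of which are transmitted. Without noise, it converges globally at any assigned exponential rate.

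## V. Conclusion

For linear plants with a fixed set of attacked sensors, one networked scalar in addition to the estimate suffices for global, exponential, and fully distributed resilient estimation under the necessary conditions on the sensors and the graph. Within the continuous class of Section III-D, this scalar cannot be omitted. It remains open whether the knowledge of $q$ can be removed at the same order, and how far the gains can be reduced.

## Appendix

### A. Proof of Theorem 1

Put $\sigma_i:=\mu t-s_i$. Then $m=\dot\sigma_{\rm avg}$ and

$$\dot\sigma_i=[\kappa(\theta_i-b_i)-\gamma(\mathcal L\sigma)_i]_+ .$$

Vector inequalities below are componentwise.

(a) Let $D_i:=\max_j\sigma_j-\sigma_i\ge0$. At a maximizing index we have $(\mathcal L\sigma)_i\ge0$, so $\frac d{dt}\max_j\sigma_j\le\kappa N$. Also $\dot\sigma\ge-\kappa1_N+\gamma\mathcal LD$. Hence $\dot D\le-\gamma\mathcal LD+\kappa(N+1)1_N$. Since $e^{-\gamma\mathcal L\tau}$ is stochastic,

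$$D(t+\tau)\le e^{-\gamma\mathcal L\tau}D(t)+\kappa(N+1)\tau1_N.$$

By strong connectivity, all entries of $e^{-\mathcal L}$ are at least some $\beta>0$. The vector $D(t)$ has a zero entry, and so

$$\|D(t+1/\gamma)\|_\infty\le(1-\beta)\|D(t)\|_\infty+\kappa(N+1)/\gamma.$$

Thus $\|D\|_\infty\le c_1\kappa/\gamma$, with $c_1:=2(N+1)/\beta$, after a time $T_0$ that is uniform over compact sets and over the votes. This bounds $|s_i-s_{\rm avg}|$. It also gives $0\le\dot\sigma_i\le\kappa\theta_i+l_{ii}c_1\kappa$, and hence $0\le m\le(1+c_1\max_il_{ii})\kappa$.

(b) Since $[s]_+\ge s$ and $1_N^T\mathcal L=0$, we have $Nm\ge\kappa(q+1-\sum_ib_i)\ge\kappa$.

(c) We use a comparison argument of the no-passing type known for driven elastic media [15]. Let $\chi\in\{0,1\}^N$ indicate the $q+1$ objecting agents. The vector $\theta-\chi$ is orthogonal to $1_N$, so it lies in the range of $\mathcal L$. Choose $\psi$ with $\mathcal L\psi=\theta-\chi$ and $\min_i\psi_i=0$. As $\|\theta-\chi\|\le2N$, we have $\psi_i\le c_2:=4N\|\mathcal L^\dagger\|$, where $\mathcal L^\dagger$ is the pseudoinverse.

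On $J=[t_1,t_2]$ we have $b\ge\chi$. Therefore $\varsigma:=\sigma-(\kappa/\gamma)\psi$ satisfies $\dot\varsigma_i\le[-\gamma(\mathcal L\varsigma)_i]_+$. The right-hand side vanishes at a maximizing index, so $\max_i\varsigma_i$ is nonincreasing. It follows that

$$\sigma_{\rm avg}(t_2)\le\max_i\varsigma_i(t_1)+c_2\kappa/\gamma\le\sigma_{\rm avg}(t_1)+(c_1+c_2)\kappa/\gamma.$$

The theorem holds with $c_{\mathcal L}:=1+c_1(1+\max_il_{ii})+c_2$. ∎

### B. Proofs of Lemmas 2 and 3

*Lemma 2:* Put $\iota:=y_i-\bar C_iz_i$ and $Q(t):=\int_{t-1}^t(\|\iota\|+\eta)$. By (5), $\phi_i(t)\ge k_ie^{-2\lambda}Q(t)$ for $t\ge1$.

For an attack-free bank, $\tilde z:=W_ix-z_i$ satisfies $\dot{\tilde z}=A_i\tilde z+W_id-L_i\iota$ and $\iota=\bar C_i\tilde z+v_i$. Hence, for $\tau\in[t-1,t]$,

$$\bar C_ie^{A_i(\tau-t)}\tilde z(t)=\iota(\tau)-v_i(\tau)+\bar C_i\int_\tau^te^{A_i(\tau-\tau')}(W_id-L_i\iota)(\tau')\,d\tau'.$$

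Take norms and integrate over $\tau$. By observability, the left-hand side becomes a norm of $\tilde z(t)$. So $\|\tilde z(t)\|\le c_iQ(t)$, where $c_i$ depends only on $A_i$, $\bar C_i$, and $L_i$. Both lower bounds follow with $k_i:=e^{2\lambda}\|\Pi\|\max\{c_i,16\}$.

For the upper bound, note that $\dot{\tilde z}=(A_i-L_i\bar C_i)\tilde z+W_id-L_iv_i$. Thus $\|\iota\|$ is bounded by a multiple of $e^{-\lambda t}$ plus a multiple of $\eta$. The filter with pole $-2\lambda$ preserves such a bound. ∎

*Lemma 3:* Since $\|\zeta/\theta_{\rm avg}\|\le\bar NR$, we can write $-\zeta/\theta_{\rm avg}=\bar NR\sum_l\cos(2\pi\tau_l)w_l$ with $\tau_l\in[0,1)$. Consider the times at which the first $\nu$ base-$M$ digits of the fractional part of $\omega t$ are $\lfloor M\tau_1\rfloor,\dots,\lfloor M\tau_\nu\rfloor$. They occupy a fraction $M^{-\nu}$ of any period. At these times, the fractional part of $M^{l-1}\omega t$ is within $1/M$ of $\tau_l$ for each $l$. Therefore

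$$\|\theta_{\rm avg}\,p(t)+\zeta\|\le2\pi\sqrt\nu\,\bar NR/M\le1/8.\qquad∎$$
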